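\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{open}{Open Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NR}{\mathcal{N}}
\newcommand{\MSC}{\textnormal{\textsc{Max-Sur-CSP}}}
\newcommand{\MC}{\textnormal{\textsc{Max-CSP}}}
\newcommand{\SC}{\textnormal{\textsc{Sur-CSP}}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Cfour}{C_4^{\mathrm{ref}}}
\newcommand{\lsat}{\lambda_{\mathrm{sat}}}

\begin{document}
\title{Rational Exponents in the Approximation of Maximum Surjective Constraint Satisfaction Problems}
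\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem $\MSC(\B)$ asks for an assignment that uses every value of a finite template $\B$ and satisfies as many constraints as possible. Bach and Zhou showed that if the problem without surjectivity is in PO, then the ratio $1-O(1/n)$ can be achieved in polynomial time on instances with $n$ variables. We study how far this ratio can be improved, assuming P$\neq$NP. For every rational $\gamma\geq1$ we construct such a template whose best polynomial-time ratio is $1-\Theta(n^{-\gamma})$. As in the work of Bach and Zhou, constraints are unweighted and not repeated, and the construction depends on this. We also find the best constant in their general bound for every domain size and every arity at least four, and we show that the best ratio for Minimum-Rainbow-Coloring is $1-(6+o(1))/n^2$. Finally, we prove without any assumption that fractional exponents disappear on satisfiable instances: there the optimal exponent of every template is an integer or infinite.
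\end{abstract}

\section{Introduction}

In the constraint satisfaction problem CSP$(\B)$, a finite relational structure $\B$, the template, is fixed, and we ask whether an input structure maps homomorphically to it. In $\MC(\B)$ we ask for a map that satisfies as many constraints as possible. The templates for which these problems can be solved exactly in polynomial time are now known \cite{Bulatov,ZhukCSP,TZ}.

Much less is known when the map has to be surjective. The decision problem $\SC(\B)$ can be hard although CSP$(\B)$ is trivial (see the survey \cite{BKM}). This happens for the reflexive 4-cycle \cite{MP} and for the No-Rainbow-Coloring problem \cite{ZhukRainbow}.

Bach and Zhou \cite{BZ} introduced the optimization version $\MSC(\B)$ and proved that it has a PTAS whenever $\MC(\B)$ is in PO. Their algorithm repairs an optimal non-surjective solution by changing a few variables. On $n$ variables it loses a fraction at most $kq/(n-q)$ of the optimum, where $q$ is the domain size and $k$ is the maximum arity. Later work settled exact solvability on the Boolean domain \cite{Uppman,FUZ}, extended the approximability results to valued constraints \cite{FUZ}, and found new tractable cases on larger domains \cite{MZ}. These results do not tell us how small the loss of a polynomial-time algorithm can be. The algorithm of Bach and Zhou loses $O(1/n)$, while NP-hardness by itself only excludes losses below the order $n^{-k}$.

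In this article we study the range between these bounds. Assume that P$\neq$NP. Our main result (Corollary~\ref{main}) is that \emph{every rational exponent occurs}: for each rational $\gamma\geq1$ there is a template $\B$, with $\MC(\B)$ in PO, for which the best polynomial-time ratio is $1-\Theta(n^{-\gamma})$. As in \cite{BZ}, an instance is a relational structure, so its constraints are unweighted and not repeated. Our algorithm needs this (Remark~\ref{repeat}).

We also obtain two sharp constants. For $q\geq2$ and $k\geq4$, the best loss that can be guaranteed for all templates with $\MC(\B)$ in PO is $(k(q-1)+o(1))/n$, and the algorithm of Bach and Zhou attains it. For their Minimum-Rainbow-Coloring problem, the best loss is $(6+o(1))/n^2$. Both lower bounds hold on satisfiable instances. This is impossible for a fractional exponent: we prove, for every template and without assuming P$\neq$NP, that the optimal exponent on satisfiable instances is an integer or infinite.

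The closest quantitative results that we know concern No-Rainbow-Coloring. It is NP-hard with $O(n^2)$ constraints, by the second reduction of Zhuk \cite{ZhukRainbow} or by the sparsification of Chen \cite{Chen}. The order $n^{-2}$ for that problem follows from this, and our contribution there is the constant. In a different setting, Fritsch et al.\ \cite{FKRS} study how the number of constraints affects the search for Boolean solutions with a given number of ones. The device of guessing one variable for each value, which we use throughout, is standard \cite{BKM}.

Section 2 contains the definitions and the templates. Section 3 determines the best general bound. Sections 4 and 5 prove the lower and the upper bound of the main result. Section 6 treats the cases where the exponent is an integer, and Section 7 lists some open problems.

\section{Preliminaries}

A \emph{template} $\B$ is a finite relational structure with a finite signature. Its domain $B$ has $q\geq2$ \emph{values}, and $k$ is the maximum arity of its relations. An \emph{instance} $\A$ is a finite structure of the same signature, whose domain $A$ has $n\geq q$ \emph{variables}. Each tuple $\bar x\in R^\A$ is a \emph{constraint}, written $R(\bar x)$, and $m$ is the number of constraints. A variable may occur several times in a constraint, but each constraint occurs only once in $\A$.

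An assignment $h:A\to B$ \emph{satisfies} $R(\bar x)$ if $h(\bar x)\in R^\B$, where $h$ is applied to each entry. Let $\Val(h)$ be the number of satisfied constraints. The problem $\MC(\B)$ is to maximize $\Val$ over all assignments, and $\MSC(\B)$ is to maximize it over surjective assignments. We write $\Opt$ for the latter maximum. The instance is \emph{satisfiable} if $\Opt=m$, and $\SC(\B)$ is the problem of deciding this. A problem is in PO if an optimal solution can be found in polynomial time.

\begin{definition}
A \emph{loss} $\epsilon(n)$ is \emph{achievable} for $\B$ if a deterministic polynomial-time algorithm returns a surjective $h$ with $\Val(h)\geq(1-\epsilon(n))\Opt$ whenever $n$ is large enough. The \emph{exponent} of $\B$ is
\[
\lambda(\B)=\sup\{\gamma\geq0:\text{a loss $O(n^{-\gamma})$ is achievable for $\B$}\}.
\]
We define $\lsat(\B)$ in the same way, requiring the guarantee only on satisfiable instances.
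\end{definition}

Since $\Val$ is an integer, such an algorithm returns an optimal solution whenever $\epsilon(n)\,m<1$. Constants in asymptotic notation may depend on the template. Inputs of bounded size can be solved by exhaustive search, so we always assume that the input is large.

Two of our reductions start from the following NP-complete problem \cite{Schaefer}. Given a finite set $X$ and a nonempty set $T\subseteq X^3$, decide whether $(X,T)$ is \emph{2-colorable}, that is, whether $X$ can be colored with two colors so that no triple of $T$ is monochromatic.

\begin{example}
For $q\geq3$, the template $\NR_q$ has $q$ values and one $q$-ary relation, which consists of the tuples whose entries are not all distinct. Then $\SC(\NR_3)$ is No-Rainbow-Coloring, and $\MSC(\NR_3)$ is the Minimum-Rainbow-Coloring problem of \cite{BZ}.
\end{example}

\begin{example}
The undirected reflexive 4-cycle $\Cfour$ has domain $\mathbb{Z}_4$ and the relation $\{(x,y):x-y\neq2\}$.
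\end{example}

\begin{example}\label{template}
Let $\gamma>1$ be rational. Put $j=\lceil\gamma\rceil-1$. After multiplying the numerator and denominator of $\gamma-j$ by a suitable integer, we can write
\[
\gamma=j+t/r,\qquad 2\leq j+1\leq t\leq r.
\]
The template $\B_\gamma$ has three \emph{plain} values $0,1,2$. Its other values are called \emph{marks}. Every value $b$ has a \emph{level} $\ell(b)$:
\begin{center}
\begin{tabular}{c|c|l}
level & plain value & marks\\ \hline
0 & 0 & $\sigma,\ \alpha_1,\dots,\alpha_j$\\
1 & 1 & $\rho,\ \tau_1,\dots,\tau_{j+1}$\\
2 & 2 & $\beta_1,\dots,\beta_t$
\end{tabular}
\end{center}
We write $\alpha,\tau,\beta$ for the corresponding tuples, and $\mu=(\sigma,\rho,\tau,\alpha,\beta)$ for the tuple of all marks. There are six relations:
\begin{align*}
Z&=\{x:\ell(x)=0\},\\
U&=\{x:\ell(x)\geq1\},\\
E&=\{(x,y):\ell(y)\leq1\text{ and }(x,y)\neq(\sigma,\rho)\},\\
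S&=\{(x_0,\dots,x_r):\ell(x_0)=\dots=\ell(x_r)=2\},\\
D&=B^{j+1}\setminus\{\tau\},\\
C&=B^{|\mu|+3}\setminus\{(\mu,x,y,z):\ell(x)=\ell(y)=\ell(z)\neq0\}.
\end{align*}
\end{example}

\begin{definition}
Consider an instance of $\MSC(\B_\gamma)$. A \emph{frame} is an injective map $p:B\to A$. A \emph{plain assignment} $g:A\to\{0,1,2\}$ \emph{respects} $p$ if $g(p(b))=\ell(b)$ for all $b\in B$. In that case $g[p]$ is the assignment that sends $p(b)$ to $b$ for every $b$ and agrees with $g$ elsewhere. It is surjective and uses each mark exactly once.
\end{definition}

\section{The general bound is optimal}

In this section, we determine the best loss that can be guaranteed in terms of $q$ and $k$. The upper bound comes from the algorithm of \cite{BZ}, with a slightly tighter count.

\begin{proposition}\label{general}
If $\MC(\B)$ is in PO, then the loss $k(q-1)/(n-1)$ is achievable for $\B$.
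\end{proposition}

\begin{proof}
Let $h$ be any assignment, and suppose that it misses $i\geq1$ values. Reserve one variable for each value that it uses, and give the missing values to a uniformly random set of $i$ unreserved variables. The result is surjective. Each variable changes with probability at most $i/(n-q+i)\leq(q-1)/(n-1)$. Hence some choice keeps a fraction at least $1-k(q-1)/(n-1)$ of $\Val(h)$. We take $h$ optimal for $\MC(\B)$ and try all choices.
\end{proof}

\begin{theorem}\label{constant}
For all $q\geq2$ and $k\geq4$ there is a template $\B$ with $q$ values and maximum arity $k$ such that $\MC(\B)$ is in PO and the following holds. Unless P$=$NP, no loss $(k(q-1)-\epsilon)/n$ with $\epsilon>0$ is achievable for $\B$, even on satisfiable instances.
\end{theorem}

\begin{proof}
The domain is $\{0,\dots,q-1\}$, and there are three relations. The relation $F$ contains only the all-zero $k$-tuple. The relation $Q$ contains the pairs that are both zero or both nonzero. The relation $H$ contains $(0,0,0,0)$ and all $(z,x_1,x_2,x_3)$ such that $z\neq0$ and $x_1,x_2,x_3$ include a zero and a nonzero value. The all-zero assignment satisfies every constraint, so $\MC(\B)$ is in PO.

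Fix a large constant $a$. Let $(X,T)$ be given, where every element of $X$ occurs in a triple, and let $z\notin X$. For each $x\in X\cup\{z\}$, create a set $K_x$ of $qa+1$ variables and impose $Q$ on all its pairs. For each $(x_1,x_2,x_3)\in T$, impose $H$ on all tuples of $K_z\times K_{x_1}\times K_{x_2}\times K_{x_3}$. Call this the main part, and let $N$ be the square of its size. Add $N$ disjoint copies of the grid $\{1,\dots,k\}^a$, with one $F$-constraint on each axis-parallel line. Then $m=(1+o(1))\,an/k$.

If $(X,T)$ is 2-colorable, give each $K_x$ with $x\in X$ the color $0$ or $1$ of $x$, map $K_z$ onto the nonzero values, and give $0$ to the grids. This assignment is surjective and satisfies every constraint.

Suppose that $(X,T)$ is not 2-colorable, and let $h$ be surjective. If some $K_x$ has both zero and nonzero values, then at least $qa$ of the $Q$-constraints are violated. So assume that each $K_x$ is entirely zero or entirely nonzero. If $K_z$ is nonzero, then some triple is entirely zero or entirely nonzero, and all its $H$-constraints are violated. If $K_z$ is zero and some $K_x$ is not, then all $H$-constraints of a triple containing $x$ are violated. Either way there are more than $qa$ violations.

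Otherwise $h$ vanishes on the main part, so at least $q-1$ grid variables are nonzero. Each lies on $a$ lines, and any two share at most one line. Thus in all cases at least $(q-1)(a-q)$ constraints are violated. As a fraction of $m$, this is
\[
(1-o(1))\Bigl(1-\frac qa\Bigr)\frac{k(q-1)}{n},
\]
which exceeds $(k(q-1)-\epsilon)/n$ if $a$ is large enough.
\end{proof}

\section{Inapproximability for $\MSC(\B_\gamma)$}

In this section, we prove the lower bound for the template of Example~\ref{template}. The two colors of $X$ are represented by the levels 1 and 2. Each variable of $X$ is pushed towards level 1 by about $n$ constraints of type $E$, and towards level 2 by exactly as many constraints of type $S$. The latter need a set of about $n^{1/r}$ auxiliary variables, and this is where the fraction in the exponent comes from.

\begin{theorem}\label{lower}
There is a constant $c>0$ such that the loss $c\,n^{-\gamma}$ is not achievable for $\B_\gamma$, unless P$=$NP.
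\end{theorem}

\begin{proof}
Let $(X,T)$ be given. By adding unused elements, we may assume that $s=|X|\geq t+1$. Put $N=s^r$. The variables are the disjoint union of $X$ and three sets $V,Y,W$ of sizes $N$, $j+3$ and $s$. Fix a frame $p$ that sends the values of level 0 into $V$, those of level 1 into $Y$, and those of level 2 into $W$. The constraints are:
\begin{enumerate}
\item $Z(v)$ for $v\in V$, $U(u)$ for $u\in X\cup Y$, and $S(w,\dots,w)$ for $w\in W$;
\item $S(x,\bar w)$ for $x\in X$ and $\bar w\in W^r$;
\item $E(v,u)$ for all $(v,u)\in V\times(X\cup Y)$ other than $(p(\sigma),p(\rho))$;
\item $D(\bar u)$ for all $\bar u\in(X\cup Y)^{j+1}$ other than $p(\tau)$;
\item $C(\pi,p(\rho),p(\rho),p(\rho))$ for all $\pi\neq p(\mu)$ of the form
\[
\pi=(p(\sigma),p(\rho),p(\tau),\bar v,\bar w),\qquad \bar v\in V^j,\quad\bar w\in(W\cup X)^t;
\]
\item $C(p(\mu),x_1,x_2,x_3)$ for $(x_1,x_2,x_3)\in T$.
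\end{enumerate}
We have $n\geq N$. Since $t\geq j+1\geq2$, we also have
\[
m=O(sN+s^{j+1}+N^js^t+s^3)=O(N^js^t)=O(n^\gamma).
\]
For small enough $c$, an algorithm with loss $c\,n^{-\gamma}$ therefore computes $\Opt$.

Each $x\in X$ has two groups of $N$ constraints: those of item 2 that start with $x$, and those of item 3 that end with $x$. An assignment violates the whole second group if it gives $x$ a value of level 2, and the whole first group otherwise. All these groups are disjoint, so $\Opt\leq m-sN$. We show that equality holds if and only if $(X,T)$ is 2-colorable.

Given a valid coloring $X\to\{1,2\}$, extend it to a plain assignment $g$ by $0$ on $V$, $1$ on $Y$ and $2$ on $W$. The only tuples that $g[p]$ maps to $(\sigma,\rho)$, $\tau$ and $\mu$ are their images under $p$. So $g[p]$ violates one group for each $x\in X$ and nothing else.

Conversely, let $h$ be surjective with $\Val(h)=m-sN$. Then $h$ violates only the $s$ groups that it must violate. By item 1, the set $V$ has level 0, the set $W$ has level 2, and $X\cup Y$ has levels 1 and 2. Each variable of $Y$ ends a satisfied $E$-constraint, so $Y$ has level 1. Moreover, $h$ satisfies every $E$-constraint whose second variable has level 1.

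Choose a frame $p'$ with $h(p'(b))=b$ for all $b$. By the levels, $p'$ sends $\sigma$ and the $\alpha_i$ into $V$, sends $\rho$ and the $\tau_i$ into $X\cup Y$, and sends the $\beta_i$ into $W\cup X$. The pair $(p'(\sigma),p'(\rho))$ is not an $E$-constraint, because it would be violated although its second variable has level 1. Hence it equals $(p(\sigma),p(\rho))$. Item 4 gives $p'(\tau)=p(\tau)$. Now $p'(\mu)$ has the form in item 5, and $(\mu,\rho,\rho,\rho)\notin C$, so $p'(\mu)=p(\mu)$. By item 6, the map $\ell\circ h:X\to\{1,2\}$ makes no triple of $T$ monochromatic.
\end{proof}

\section{Approximability for $\MSC(\B_\gamma)$}

In this section, we match Theorem~\ref{lower} up to a constant factor. We first optimize over plain assignments, and then decide where to put the marks.

A relation on a linearly ordered domain is \emph{supermodular} if its indicator function $f$ satisfies $f(\min(x,y))+f(\max(x,y))\geq f(x)+f(y)$, where $\min$ and $\max$ are taken in each coordinate. If all relations of a template are supermodular, then its \textsc{Max-CSP} is solvable in polynomial time, even with nonnegative weights \cite{CCJK}.

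\begin{lemma}\label{plain}
$\MC(\B_\gamma)$ is in PO. Moreover, let $p$ be a frame. Among the plain assignments that respect $p$, those of maximum value include a pointwise least one $g_p^-$ and a pointwise greatest one $g_p^+$. Both can be computed in polynomial time.
\end{lemma}

\begin{proof}
Restrict the relations to the plain values, ordered by $0<1<2$. Then $D$ and $C$ contain all tuples, and $Z$, $U$ and $E$ depend on one coordinate. If one of two tuples is in $S$, so is their maximum, and if both are, so is their minimum. Hence all six restrictions are supermodular.

Every unary relation is supermodular, so we can prescribe the values of some variables by unary constraints of weight $m+1$. Thus we can maximize $\Val$ over plain assignments with any prescribed values. Every constraint satisfied by an assignment $h$ is also satisfied by $\ell\circ h$, which proves the first claim.

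By supermodularity, the maximizers among the plain assignments respecting $p$ are closed under $\min$ and $\max$. So $g_p^-$ and $g_p^+$ exist. To find their values at a variable $x\notin p(B)$, prescribe each of the three values for $x$ and compare the maxima.
\end{proof}

\begin{theorem}\label{upper}
A loss $O(n^{-\gamma})$ is achievable for $\B_\gamma$.
\end{theorem}

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item For every frame $p$, compute $g_p^-$ and $g_p^+$.
\item For each of these assignments $g$ and every frame $p'$ that $g$ respects, form the candidate $g[p']$.
\item Return the candidate of largest value.
\end{enumerate}
There are at most $n^q$ frames, so this takes polynomial time.

Each constraint is satisfied by the all-0 or by the all-2 assignment. So one of these has value at least $m/2$, and the repair in Proposition~\ref{general} shows that $\Opt\geq m/3$ for large $n$. It therefore suffices to find a candidate of value at least $\Opt-O(m/n^\gamma)$.

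For a frame $p$, let $e(p)$ be 1 if $(p(\sigma),p(\rho))\in E^\A$ and 0 otherwise. Let $d(p)$ be 1 if $p(\tau)\in D^\A$ and 0 otherwise. Let $c(p)$ be the number of constraints of the form $C(p(\mu),x,y,z)$, and let $c(g,p)\leq c(p)$ count those with $g(x)=g(y)=g(z)\neq0$. If $g$ respects $p$, then
\begin{equation}\label{value}
\Val(g[p])=\Val(g)-e(p)-d(p)-c(g,p).
\end{equation}

Let $h$ be an optimal surjective assignment. Fix a frame $p$ with $h(p(b))=b$ for all $b$, and put $g^*=\ell\circ h$. Then $g^*$ respects $p$ and satisfies every constraint that $h$ satisfies. The constraints counted by $e(p)$, $d(p)$ and $c(g^*,p)$ are satisfied by $g^*$ and violated by $h$. Write $g^\pm=g_p^\pm$ and $M=\Val(g^\pm)$. We obtain
\begin{equation}\label{opt}
\Opt\leq\Val(g^*)-e(p)-d(p)-c(g^*,p)\leq M-e(p)-d(p).
\end{equation}

Let $g$ be $g^-$ or $g^+$. To \emph{move} some marks in $g$ is to change $p$ by sending these marks to distinct variables outside $p(B)$, each mark $b$ to a variable $x$ with $g(x)=\ell(b)$. The new frame $p'$ is respected by $g$, so $g[p']$ is a candidate. Different moves give different tuples $p'(\mu)$. Hence among any $K$ moves there is one with $c(p')\leq m/K$.

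Let $L_i$ be the set of variables on which $g^+$ equals $i$. We distinguish five cases, and use $\gamma\leq j+1\leq t$ in each.

\smallskip
\emph{Case 1: $|L_1|\geq n/3$.} Move $\tau$ in $g^+$. There are $\Omega(n^{j+1})$ moves, with different tuples $p'(\tau)$. So one of them has $d(p')+c(p')=O(m/n^{j+1})$. Since $e(p')=e(p)$, we are done by (\ref{value}) and (\ref{opt}).

\smallskip
\emph{Case 2: $|L_2|\geq n/3$.} Move $\beta$ in $g^+$. This changes neither $e$ nor $d$, and one of the $\Omega(n^t)$ moves has $c(p')=O(m/n^t)$.

\smallskip
In the remaining cases we assume that $|L_0|\geq n/3$. Note that $g^-$ vanishes on $L_0$.

\smallskip
\emph{Case 3: $(r+1)|L_2|^r\geq n/6$.} Move $\alpha$ and $\beta$ in $g^+$. This changes neither $e$ nor $d$. There are $\Omega(n^j\cdot n^{t/r})$ moves, so one of them has $c(p')=O(m/n^\gamma)$.

\smallskip
\emph{Case 4: $(r+1)|L_2|^r<n/6$, and some variable $u$ has $g^-(u)=1$ and $g^+(u)=2$.} Then $u\notin p(B)$, so $g^+$ still respects $p$ if we lower its value at $u$ to 1. This change gains all constraints of the form $E(v,u)$. It loses only $S$-constraints that contain $u$ and lie inside $L_2$. Since constraints are not repeated, there are at most $(r+1)|L_2|^r$ of those. As $g^+$ is a maximizer, fewer than $n/6$ variables $v$ have $(v,u)\in E^\A$.

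Now in $g^-$ move $\rho$ to $u$, move $\sigma$ to some $v\in L_0$ with $(v,u)\notin E^\A$, and move $\alpha$ into $L_0$. There are $\Omega(n^{j+1})$ such moves, all with $e(p')=0$ and $d(p')=d(p)$. One of them has $c(p')=O(m/n^{j+1})$.

\smallskip
\emph{Case 5: no variable $u$ has $g^-(u)=1$ and $g^+(u)=2$.} Suppose first that $\Val(g^*)=M$. Then $g^-\leq g^*\leq g^+$, so $g^*(x)=g^-(x)$ whenever $g^-(x)\neq0$. Hence $c(g^-,p)\leq c(g^*,p)$. By (\ref{value}) and the first inequality of (\ref{opt}), the candidate $g^-[p]$ is optimal.

Otherwise $\Val(g^*)\leq M-1$, and (\ref{opt}) gives $\Opt\leq M-1-d(p)$. Move $\sigma$ and $\alpha$ in $g^-$. There are $\Omega(n^{j+1})$ moves, all with $e(p')\leq1$ and $d(p')=d(p)$. One of them has value at least $M-1-d(p)-O(m/n^{j+1})$.
\end{proof}

\begin{corollary}\label{main}
For every rational $\gamma\geq1$ there are a template $\B$ with $\MC(\B)$ in PO and constants $c_1>c_2>0$ such that $\MSC(\B)$ is polynomial-time $(1-c_1n^{-\gamma})$-approximable, but not polynomial-time $(1-c_2n^{-\gamma})$-approximable unless P$=$NP.
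\end{corollary}

\begin{proof}
For $\gamma=1$, use Proposition~\ref{general} and Theorem~\ref{constant}. For $\gamma>1$, use Lemma~\ref{plain} and Theorems~\ref{lower} and~\ref{upper}.
\end{proof}

For example, $j=1$ and $t=2$ give the exponents $1+2/r$ for all $r\geq2$ on a domain of ten elements. So if P$\neq$NP, there is no gap above the exponent 1 of Bach and Zhou, even on a fixed domain.

\begin{remark}\label{repeat}
Theorem~\ref{upper} fails if constraints may be repeated, unless P$=$NP. In the proof of Theorem~\ref{lower}, we could then let $N$ be any large power of $s$, and replace item 2 by $N$ copies of one constraint $S(x,w,\dots,w)$ for each $x$. We would still have $m=O(N^js^t)$, which excludes every loss $O(n^{-j-\delta})$ with $\delta>0$.
\end{remark}

\section{Integer exponents for $\MSC(\B)$}

In this section, we show that fractional exponents occur neither on satisfiable instances nor for Boolean templates with $\MC(\B)$ in PO. We then determine the exponents of two examples from \cite{BZ}.

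\subsection{On satisfiable instances}

On satisfiable instances, any polynomial improvement over an integer exponent can be amplified to the next integer.

\begin{lemma}\label{amplify}
Let $d\geq0$ be an integer and let $\delta>0$. If a loss $O(n^{-d-\delta})$ is achievable for $\B$ on satisfiable instances, then so is a loss $O(n^{-d-1})$. If moreover $d\geq\min(k,q-1)$, then so is the loss $0$.
\end{lemma}

\begin{proof}
Let $\A$ be satisfiable, and let $K$ be a set of $N=(n+m)^{\lceil2/\delta\rceil}$ new variables. For every set $V$ of $q-1$ variables of $\A$, do the following. Delete the constraints that contain more than $d$ distinct variables of $V$. Let $\Phi$ be the set of maps that send $V$ into $K$ and fix $A\setminus V$. Let $\A_V$ be the instance on $(A\setminus V)\cup K$ that consists of the images of the remaining constraints under all $\varphi\in\Phi$. Run the given algorithm on $\A_V$.

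Suppose that it returns a surjective homomorphism $h'$. Since $A\setminus V$ is nonempty, at most $q-1$ values are missing from $h'(A\setminus V)$, and they all occur on $K$. So we can choose $\varphi\in\Phi$ such that $h'\circ\varphi$ is surjective. This assignment satisfies every constraint of $\A$ that was not deleted. We return the best assignment obtained in this way.

For the analysis, let $h$ be a surjective homomorphism from $\A$ to $\B$. It is constant on a set $L$ of at least $n/q$ variables. If $V\subseteq L$, then $\A_V$ is satisfiable, since we can give this constant value to all of $K$. Moreover, $\A_V$ has at least $N$ variables and at most $mN^d$ constraints. The given algorithm violates $O(mN^{-\delta})<1$ of them, so it does return a surjective homomorphism.

Finally, choose $V\subseteq L$ uniformly at random. A fixed constraint is deleted with probability at most
\[
\binom{k}{d+1}\Bigl(\frac{q-1}{|L|}\Bigr)^{d+1}=O(n^{-d-1}).
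\]
So for some $V\subseteq L$, only $O(m/n^{d+1})$ constraints are deleted. If $d\geq\min(k,q-1)$, none is deleted.
\end{proof}

\begin{theorem}\label{integer}
For every template $\B$, one of the following holds.
\begin{enumerate}
\item A surjective homomorphism can be found in polynomial time whenever one exists. In particular, $\lsat(\B)=\infty$.
\item $\lsat(\B)$ is an integer $d\leq\min(k,q-1)$, and a loss $O(n^{-d})$ is achievable on satisfiable instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d$ be the largest integer in $\{0,\dots,\min(k,q-1)\}$ such that a loss $O(n^{-d})$ is achievable on satisfiable instances. It exists because the loss 1 is always achievable. Suppose that $\lsat(\B)>d$. By the first part of Lemma~\ref{amplify} and the choice of $d$, we have $d=\min(k,q-1)$. The second part then gives the first alternative.
\end{proof}

\subsection{On the Boolean domain}

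With two values, a similar amplification works on all instances.

\begin{theorem}\label{boolean}
Let $B=\{0,1\}$ and let $\MC(\B)$ be in PO. Then either $\MSC(\B)$ is in PO, or $\lambda(\B)=1$.
\end{theorem}

\begin{proof}
We may assume that P$\neq$NP and that no relation is empty. By the classification of Boolean \textsc{Max-CSP} \cite{CKS}, either every relation contains the all-0 tuple, or every relation contains the all-1 tuple, or $\B$ is 2-monotone. In the last case $\MSC(\B)$ is in PO \cite{BZ,FUZ}. By symmetry, it remains to treat the first case.

If every relation contains all non-constant tuples, then a constraint can only be violated when all its variables are 1. So some optimal surjective assignment has a single 1, and the problem is in PO. Otherwise some relation misses a non-constant tuple. Put $x$ at the 1-entries of this tuple and $y$ at its 0-entries. This gives a constraint $R[x,y]$ that is satisfied by $(x,y)=(0,0)$ and violated by $(1,0)$.

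By Proposition~\ref{general}, $\lambda(\B)\geq1$. Suppose that a loss $O(n^{-1-\delta})$ is achievable for some $\delta>0$. Given $\A$ and a variable $v$, add a set $K$ of $N$ new variables, with a subset $K_0$ of size $m+3$. Add the constraints $R[x,y]$ and $R[y,x]$ for all distinct $x\in K\cup\{v\}$ and $y\in K_0$. The new instance has $O((m+3)N)$ constraints. If $N$ is a large enough power of $n+m$, the assumed algorithm solves it optimally.

If two variables of $K\cup\{v\}$ get different values, then every other variable of $K_0$ differs from one of them, so more than $m$ constraints are violated. Now let $h$ be an optimal surjective assignment for $\A$, and suppose that $h(v)=0$. Its extension by zeros violates no new constraint. So the returned solution violates at most as many constraints as $h$ does, and it must be constant on $K\cup\{v\}$. Its restriction to $A$ is therefore surjective and optimal. Trying all $v$ shows that $\MSC(\B)$ is in PO.
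\end{proof}

\subsection{Rainbow colorings and the reflexive 4-cycle}

Bach and Zhou apply their PTAS to three named problems. One of them, Minimum-Asymmetric-Cut, is in PO by the classification in \cite{Uppman,FUZ}. We treat the other two.

For rainbow colorings we use the Cauchy--Davenport theorem: if $N$ is prime and $W_1,\dots,W_i\subseteq\mathbb{Z}_N$ are nonempty, then
\[
|W_1+\dots+W_i|\geq\min(N,\,|W_1|+\dots+|W_i|-i+1).
\]
Forcing rainbow sets by linear equations modulo a prime is a known idea, see \cite{ABN,JLMNR,Conlon}.

\begin{theorem}\label{rainbow}
Let $q\geq3$. The loss $q/\binom{n}{q-1}=(q!+o(1))/n^{q-1}$ is achievable for $\NR_q$. Unless P$=$NP, no loss $(q!-\epsilon)/n^{q-1}$ with $\epsilon>0$ is achievable, even on satisfiable instances.
\end{theorem}

\begin{proof}
Give $q-1$ different values to a random set of $q-1$ variables, and the last value to all other variables. A constraint is violated only if it contains the chosen set, which happens with probability at most $q/\binom{n}{q-1}$. Trying all sets proves the first claim.

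For the second, we view a $q$-uniform hypergraph as an instance with one constraint per edge. The violated constraints are the \emph{rainbow} edges, those that receive all $q$ colors. Zhuk \cite{ZhukRainbow} proved that $\SC(\NR_3)$ is NP-complete. To pass from $q$ to $q+1$, add one new vertex to every edge, and add all $(q+1)$-sets of old vertices as edges. A surjective coloring without rainbow edges must then use exactly $q$ colors on the old vertices, and the last color on the new one. So the two instances are equivalent, and $\SC(\NR_q)$ is NP-complete for all $q\geq3$.

Fix a large constant $a>q$, and let $G$ be a $q$-uniform hypergraph. Replace each vertex $x$ by a set $K_x$ of $a$ vertices, and let $K$ be the disjoint union of these sets. Take a prime $N$ between $|K|^{2q}$ and $2|K|^{2q}$. Fix a vertex $x_0$ of $G$, and let $W$ be a set of $N$ vertices with $W\cap K=K_{x_0}$. Identify $W$ with $\mathbb{Z}_N$, and call a subset of $W$ \emph{good} if its sum lies in $\{1,\dots,a\}$. The hypergraph $G'$ on $K\cup W$ has the following edges:
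\begin{enumerate}
\item the $q$-subsets of $K$ with at least two vertices in the same $K_x$;
\item for each edge $f$ of $G$, the $q$-sets with one vertex in each $K_x$, $x\in f$;
\item the $q$-sets $I\cup J$, where $I\subseteq W$ is good, $|I|\geq2$, and $J\subseteq K\setminus W$.
\end{enumerate}
By translation, exactly a fraction $a/N$ of the $i$-subsets of $W$ is good, for $2\leq i\leq q$. So $\frac aN\binom Nq$ edges of the third kind have $|I|=q$, and there are $O(|K|^qN^{q-2})=o(N^{q-1})$ other edges. Thus $n=(1+o(1))N$ and $m=(1+o(1))\,an^{q-1}/q!$.

If $G$ is satisfiable, then so is $G'$: give each $K_x$ the color of $x$, and give $W$ the color of $x_0$. Suppose that $G$ is not satisfiable. We claim that every surjective coloring of $G'$ has at least $a-q+1$ rainbow edges.

First suppose that $W$ splits into $i\geq2$ color classes $W_1,\dots,W_i$. Let $J\subseteq K\setminus W$ consist of one vertex of each remaining color. By the Cauchy--Davenport theorem, $W_1+\dots+W_i$ misses at most $i-1$ residues. Hence at least $a-q+1$ good sets $I$ consist of one vertex from each class, and each $I\cup J$ is a rainbow edge.

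Now suppose that $W$ is monochromatic. Since $W$ meets $K$, all colors occur on $K$. If every $K_x$ is monochromatic, we get a surjective coloring of $G$. It has a rainbow edge, which gives $a^q$ rainbow edges of $G'$. Otherwise some $K_x$ has at least two colors. Choose one representative of each color in $K$, taking it from $K_x$ whenever possible. These form a rainbow edge of the first kind. We get another one by exchanging any other vertex of $K_x$ for the representative of its color. This gives at least $a-q+1$ rainbow edges, and proves the claim.

The fraction of violated constraints is therefore at least
\[
(1-o(1))\Bigl(1-\frac{q-1}{a}\Bigr)\frac{q!}{n^{q-1}},
\]
which exceeds $(q!-\epsilon)/n^{q-1}$ if $a$ is large enough.
\end{proof}

If P$\neq$NP, Theorems~\ref{constant} and~\ref{rainbow} show that every positive integer occurs in Theorem~\ref{integer}, and that the bound $q-1$ there is attained.

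\begin{proposition}
Unless P$=$NP, $\lambda(\Cfour)=\lsat(\Cfour)=1$.
\end{proposition}

\begin{proof}
Constant assignments satisfy all constraints, so both exponents are at least 1 by Proposition~\ref{general}. It is NP-complete to decide whether a connected graph $G$ has a surjective homomorphism to $\Cfour$ \cite{MP}. Let $G$ have $s\geq4$ vertices. Fix a vertex $v$, and let $L$ consist of $v$ and its neighbors. Form $G'$ by adding $N$ new vertices, each adjacent to exactly the vertices of $L$. A surjective homomorphism of $G$ extends to $G'$ by giving the new vertices the value of $v$.

Conversely, let $h$ be a surjective homomorphism of $G'$. No new vertex has the value $h(v)+2$, so this value occurs in $G$. Since $G$ is connected, it receives at least three values. Suppose that it misses a value $b$. Then some new vertex has value $b$, so $h(L)\subseteq\{b-1,b+1\}$. These two values are not adjacent, so $h$ is constant on $L$. As $|L|\geq2$, changing $h(v)$ to $b$ gives a surjective homomorphism of $G$.

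The graph $G'$ has $O(sN+s^2)$ edges. For any $\delta>0$, let $N$ be a large enough power of $s$. Then an algorithm with loss $O(n^{-1-\delta})$ on satisfiable instances finds a surjective homomorphism of $G'$ whenever one exists.
\end{proof}

\section{Further research}

The questions below assume P$\neq$NP. By Remark~\ref{repeat}, our fractional exponents depend on the absence of repeated constraints. We do not know whether a different construction can avoid this.

\begin{open}
If constraints may carry nonnegative weights, is the exponent of every template an integer or infinite?
\end{open}

Without weights, Corollary~\ref{main} gives all rational exponents from 1 on, but it does not exclude others.

\begin{open}
Is there a template $\B$ for which $\lambda(\B)$ is irrational?
\end{open}

Among templates with $\MC(\B)$ in PO, fractional exponents occur on ten elements and do not occur on two.

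\begin{open}
What is the smallest domain on which they occur? In particular, do they occur on three elements?
\end{open}

\end{document}
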